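# Tight Running Time Bounds Under SETH for Nested Logit Assortment Optimization with a Cardinality Constraint Across Nests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how quickly one can optimize an assortment under the nested logit model when there are $m$ nests with $n$ products each and at most $c$ products may be offered in total. Feldman and Topaloglu (2015) solve this problem through a linear program with $O(m^2n^4)$ constraints. Assuming the strong exponential time hypothesis (SETH), we show that no algorithm improves on the running time $mn+n\min\{m,c\}\min\{n,c\}$ by a polynomial factor when $m$ and $c$ scale as fixed powers of $n$. The bound holds for every fixed rational dissimilarity parameter strictly between zero and one, even if a sufficiently small inverse polynomial optimality gap is tolerated. For such gaps, a randomized algorithm attains the bound up to logarithmic factors. In particular, two nests sharing a limit already require $n^{2-o(1)}$ time under SETH. Under a space constraint, we show that SETH rules out a $(1+\epsilon)$-approximation in $O(n^{3-\delta}+\epsilon^{-3/2+\delta})$ time for any $\delta>0$, even with one nest.

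---

A retailer with limited display space can ration it in two ways. It can give each product category a quota, or it can let all categories compete for a common pool. When the categories are the nests of a nested logit model, both versions are solvable in polynomial time. Gallego and Topaloglu (2014) show this for quotas, and Feldman and Topaloglu (2015) show it for a common pool. The second algorithm is considerably more expensive, and its authors attribute the expense to the interaction between the nests. It has not been clear how much of this expense belongs to the problem itself.

In this paper, we answer this question under SETH, which asserts that exhaustive search is essentially optimal for satisfiability. We mainly consider a *cardinality constraint*, which limits the number of offered products. We also consider a *space constraint*, under which the products have different sizes.

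**Main Contributions.** Under a cardinality constraint, the relevant quantity is

$$W(m,n,c)=mn+n\,\min\{m,c\}\,\min\{n,c\}.$$

Let $m$ and $c$ scale as fixed powers of $n$, and let all nests share a fixed rational dissimilarity parameter in $(0,1)$. We show that SETH rules out running time $O(W^{1-\delta})$ for every $\delta>0$. The hard instances have $O(\log n)$-bit data, and they remain hard if we accept a relative optimality gap of $n^{-C}$ for a suitable constant $C$. Such a gap can be achieved in time $W$ times logarithmic factors, so the exponent is tight.

For $c\ge\max\{m,n\}$, we have $W=\Theta(mn^2)$. With a separate limit in each nest, roughly $mn^{4/3}$ time suffices for the same accuracy. Thus, under SETH, sharing capacity across nests makes the problem polynomially harder.

The hardness comes from the candidate assortments of Feldman and Topaloglu (2015), which are indexed by a revenue threshold and a budget. We build a nest in which these two parameters together encode a truth assignment. A second nest prices the capacity so that all assignments are nearly tied, and the number of violated clauses breaks the tie.

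Under a space constraint, Feldman and Topaloglu ask, in the 2014 version of their paper, how accuracy can be traded for running time. We show that SETH rules out a $(1+\epsilon)$-approximation in $O(n^{3-\delta}+\epsilon^{-3/2+\delta})$ time. We do not claim that this second bound is tight.

**Related Literature.** Davis et al. (2014) study the unconstrained problem, and Xie (2016) handles separate limits in $O(mn^2\log(mn))$ time. Under a space constraint, the problem is NP-hard (Rusmevichientong et al. 2009), and Désir et al. (2022) and Segev (2022) give approximation schemes. We know of no earlier superlinear lower bound under a cardinality constraint.

Quadratic lower bounds for knapsack problems have usually rested on min-plus convolution (Cygan et al. 2019), and those for line arrangements on 3SUM (Gajentaan and Overmars 1995). The algorithms of Alman and Vassilevska Williams (2026) refute both hypotheses. Fischer (2026) recovers geometric lower bounds from a hypothesis on arithmetic progressions. We reduce from satisfiability directly.

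Several of our ingredients are borrowed. Grouping variables into blocks is standard in such reductions; see Pătraşcu and Williams (2010). Passing from a Fourier expansion to a sum of ridge or hinge functions is an idea of Barron (1993) and Breiman (1993). Our result under a space constraint builds on Abboud et al. (2022), whose subset sum bound by itself gives the exponent one for $1/\epsilon$. Our upper bound mostly assembles known tools, and we include it to establish tightness.

**Organization.** In Section 1, we formulate the problem. In Section 2, we represent a formula by a function of two real variables. In Section 3, we turn this function into a subset selection problem. In Sections 4 and 5, we prove the lower bounds under cardinality and space constraints. In Section 6, we give the matching upper bound. In Section 7, we conclude.

## 1 Problem Formulation

There are $m$ nests with $n$ products each. Product $j$ in nest $i$ has preference weight $v_{ij}>0$, revenue $r_{ij}\ge0$ and space requirement $w_{ij}>0$. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$, and the no purchase option has weight $v_0>0$. For a set $S$ of products in nest $i$, let $V_i(S)=\sum_{j\in S}v_{ij}$ and $R_i(S)=\sum_{j\in S}v_{ij}r_{ij}/V_i(S)$, with $R_i(\emptyset)=0$. The problem is

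$$z^*=\max\Big\{\Pi(S_1,\ldots,S_m):\sum_i\sum_{j\in S_i}w_{ij}\le c\Big\},\qquad \Pi(S_1,\ldots,S_m)=\frac{\sum_iV_i(S_i)^{\gamma_i}R_i(S_i)}{v_0+\sum_iV_i(S_i)^{\gamma_i}}.\tag{1}$$

Under a cardinality constraint, all $w_{ij}$ equal one and $c$ is a positive integer. A feasible assortment is $\alpha$-approximate if $\alpha\Pi\ge z^*$. Letting $g_i(S\,|\,z)=V_i(S)^{\gamma_i}(R_i(S)-z)$, we have

$$\Pi(S_1,\ldots,S_m)-z=\frac{\sum_ig_i(S_i\,|\,z)-v_0z}{v_0+\sum_iV_i(S_i)^{\gamma_i}}.\tag{2}$$

In our lower bounds, all nests have the same rational parameter $\gamma\in(0,1)$, and we write $\beta=1-\gamma$. We use (2) with $z=1$ and describe a product by its weight $v_j$ and its *surplus* $a_j=v_j(r_j-1)$. The *value* of a set of products in one nest is

$$g(S)=g(S\,|\,1)=\frac{\sum_{j\in S}a_j}{\big(\sum_{j\in S}v_j\big)^{\beta}},\qquad g(\emptyset)=0.$$

Algorithms run on a word RAM and may be randomized, with success probability at least $2/3$. SETH states that for every $\delta>0$ there is a $q$ such that satisfiability with $\nu$ variables and at most $q$ literals per clause cannot be decided in $O(2^{(1-\delta)\nu})$ time (Impagliazzo and Paturi 2001).

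We describe our instances with real numbers and round at the end. All sums in (1) have nonnegative terms, so relative errors of at most $\zeta$ in the weights and revenues change $\Pi$ by a factor of $1+O(\zeta)$. Therefore, $O(\log n)$ significant bits preserve any inverse polynomial relative gap.

## 2 Ridge Representation of a Formula

In this section, we encode satisfiability by a sum of a few sinusoids in the plane. Fix $q$. An *$\ell$-formula* is a list of at most $2^{\sqrt\ell}$ constraints on $2\ell$ Boolean variables, each depending on at most $q$ variables. Throughout, $\ell$ is sufficiently large.

**Lemma 1** *There are integers $T$, $H$ and $P$, depending only on $q$ and $\ell$, with $10\le T\le H=2^{O(\sqrt\ell)}$ and $2^\ell\le P\le2^{\ell+O(\sqrt\ell)}$, for which the following holds. From any $\ell$-formula we can compute, in $2^{O(\sqrt\ell)}$ time, a function*

$$F(u,\mu)=\sum_{t=1}^T\psi_t(\mu+\xi_tu),$$

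*where each $\psi_t$ is a possibly constant sinusoid with $|\psi_t|,|\psi_t'|,|\psi_t''|\le H$, such that:*

*(a) We have $|\xi_t|\le2$, $\sum_t\xi_t=0$, $\sum_t\xi_t^2=T$ and $(\xi_1,\ldots,\xi_5)=(-2,-1,0,1,2)$.*

*(b) If the formula is satisfiable, then $F(u,\mu)=2$ at some point with $|u|,|\mu|\le P$.*

*(c) If it is unsatisfiable, then $F\le-2$ on all of $\mathbb R^2$.*

*Proof.* Let $b=\lceil\sqrt\ell\rceil$. Choose $b$ distinct primes in $[2^b,2^{b+1}]$ and let $P$ be their product. An integer encodes $b^2\ge\ell$ bits, namely the last $b$ binary digits of its residue modulo each prime. By the Chinese remainder theorem, every bit string is encoded by some integer in $[0,P)$. We let an integer $\omega_1$ encode the first $\ell$ variables and an integer $\omega_2$ encode the others.

The indicator that a given constraint is violated is periodic in $\omega_1$ and $\omega_2$, with periods whose product is at most $2^{q(b+1)}$. The real part of its discrete Fourier expansion has at most this many terms, each of the form

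$$\lambda\cos\big(2\pi(f_1\omega_1+f_2\omega_2)+\phi\big),\qquad f_1,f_2\in[0,1],\tag{3}$$

with $|\lambda|\le1$. Summing over the constraints and padding with zero terms gives a function $U$ on $\mathbb R^2$ with exactly $T_0=2^{(q+1)(b+1)}$ terms. At integer points, $U$ counts the violated constraints. Its partial derivatives are at most $2\pi T_0$ in absolute value. With $\omega_1=\mu+u$ and $\omega_2=\mu-u$, define

$$F(u,\mu)=2-8\,U(\omega_1,\omega_2)-80\,T_0^2\,(\sin^2\pi\omega_1+\sin^2\pi\omega_2).$$

The encoding of a satisfying assignment gives (b). For (c), let $d_i$ be the distance from $\omega_i$ to the nearest integer. Since $U\ge1$ at integer points and $\sin^2\pi\omega_i\ge4d_i^2$,

$$F\le-6+8\sum_{i=1}^2\big(2\pi T_0d_i-40T_0^2d_i^2\big)\le-6+16\cdot\frac{\pi^2}{40}\le-2.$$

The function $F$ is a sum of $T_0+3$ terms of the form (3), with amplitudes $O(T_0^2)$. In each term, $f_1\omega_1+f_2\omega_2=(f_1+f_2)(\mu+\xi u)$ for some slope $\xi\in[-1,1]$. To obtain (a), we append identically zero terms. For each existing slope $\xi$, we append the slopes $-\xi$ and $\pm\sqrt{2-\xi^2}$. We also place at the front the slopes $-2,-1,0,1,2$ and five more zeros. Each of these groups has mean zero and mean square one. Thus $T=4T_0+22$, and we can take $H$ to be a constant multiple of $T_0^2$. $\square$

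## 3 A Subset Selection Problem

In this section, we replace the maximization of $F$ by the choice of a subset. Given items with attributes $(x_j,y_j)$, define the *score* of a nonempty set $S$ as

$$E(S)=\sum_{j\in S}y_j+\frac{\big(\sum_{j\in S}x_j\big)^2}{2|S|}=\sum_{j\in S}\Big(y_j+\frac{x_j^2}2\Big)-\frac12\sum_{j\in S}(x_j-\bar x)^2,\tag{4}$$

where $\bar x$ is the mean of $x_j$ over $S$. We will see that the score is the second order term in the value of a set of nearly identical products.

**Lemma 2** *There are integers $K_0\le K\le\frac54K_0$ with $2^\ell\le K\le2^{\ell+O(\sqrt\ell)}$ and a function $\theta$ on $\{K_0,\ldots,K\}$ with $|\theta|\le K^2$, all depending only on $q$ and $\ell$, for which the following holds. From any $\ell$-formula we can construct $K$ items with $|x_j|,|y_j|\le K$ such that:*

*(a) If the formula is satisfiable, then some $S$ with $|S|\ge K_0$ has $E(S)\ge\theta(|S|)+1$.*

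*(b) Otherwise, every $S$ with $|S|\ge K_0$ has $E(S)\le\theta(|S|)-1$.*

*The items can be computed to $O(\ell)$ bits in $K\,2^{O(\sqrt\ell)}$ time.*

*Proof.* With $T,H,P$ as in Lemma 1, set

$$\sigma=4H,\quad\rho=\sigma T,\quad J=6\sigma P,\quad D=120\rho P,\quad K_0=\rho D-TJ,\quad K=\rho D+TJ.$$

Since $TJ=6\rho P=D/20$ and $\rho\ge400$, the bounds on $K$ hold, and $K_0\ge\rho D/2\ge TJ$. Let $I=[-60P,60P]$.

We begin with two identities. Define

$$\Omega(u,\mu)=\frac\rho2\Big[u^2+\Big(\mu+\frac{u^2}{2D}\Big)^2\Big],\qquad\Phi(X,\kappa)=\frac{DX^2}{2(\rho D+\kappa)}+\frac{\kappa^2}{2\rho}.$$

The first identity is that, for $|\kappa|\le TJ$ and $|X|\le2TJ$,

$$\Phi(X,\kappa)=\max_{u,\mu}\,\{uX+\mu\kappa-\Omega(u,\mu)\}.\tag{5}$$

Indeed, with $\lambda=\mu+u^2/(2D)$, the maximand is $[uX-(\rho D+\kappa)u^2/(2D)]+[\lambda\kappa-\rho\lambda^2/2]$. The maximizer has $u=DX/(\rho D+\kappa)$ and $\lambda=\kappa/\rho$. It satisfies $|u|\le24P$, $|\lambda|\le6P$ and $|\mu|\le7P$, so that $\mu+\xi_tu\in I$ for all $t$.

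For the second identity, let $(d_1,\ldots,d_5)=(0,1,-2,1,0)$ and $(d_1',\ldots,d_5')=(1,-4,6,-4,1)$, with $d_t=d_t'=0$ for $t>5$. Define

$$h_t(s)=\frac\sigma2s^2+\psi_t(s)+\frac{\rho\,d_t}{12D}s^3+\frac{\rho\,d_t'}{192D^2}s^4.$$

Writing $s_t=\mu+\xi_tu$, Lemma 1(a) gives $\sum_ts_t^2=T(\mu^2+u^2)$, $\sum_td_ts_t^3=6\mu u^2$ and $\sum_td_t's_t^4=24u^4$. Therefore,

$$\sum_th_t(\mu+\xi_tu)=\Omega(u,\mu)+F(u,\mu).\tag{6}$$

On $I$, the cubic and quartic terms together contribute at most one to $|h_t''|$. So $\sigma/2\le h_t''\le3\sigma/2$ on $I$.

We now construct the items. Let $h_t^*(k)=\max_{s\in I}\{ks-h_t(s)\}$, which can be evaluated by bisection. This function is convex and $60P$-Lipschitz. Strong convexity of $h_t$ gives $|h_t^*(0)|\le H+H^2/\sigma\le2H$, so $|h_t^*(-J)|\le61PJ$. There are two kinds of items.

- For each $t$, *family* $t$ has one item for each $k=-J+1,\ldots,J$, with $x=\sqrt D\,\xi_t$ and $y=h_t^*(k-1)-h_t^*(k)$. These values of $y$ are nonincreasing in $k$ and lie in $[-60P,60P]$.
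- There are $K_0$ *base* items, each with $x=0$ and $y=200P-\sum_th_t^*(-J)/K_0\in[139P,261P]$.

This gives $K$ items in total. Set $\theta(k)=200PK_0-(k-\rho D)^2/(2\rho)$. The stated bounds on $x_j$, $y_j$ and $\theta$ hold.

Suppose that $S$ contains all base items and $J+k_t$ items of family $t$, where $|k_t|\le J$. Let $\kappa=\sum_tk_t$ and $X=\sum_t\xi_tk_t$. Then $|S|=\rho D+\kappa$ and $\sum_{j\in S}x_j=\sqrt D\,X$. Telescoping the values of $y$ gives

$$E(S)-\theta(|S|)\le\Phi(X,\kappa)-\sum_th_t^*(k_t),\tag{7}$$

with equality when $S$ takes the first $J+k_t$ items of each family.

To prove (a), take $(u,\mu)$ from Lemma 1(b), so that $|s_t|\le3P$ and $|h_t'(s_t)|\le H+\frac92\sigma P\le J$. Let $k_t$ be an integer nearest to $h_t'(s_t)$. For $s\in I$, strong convexity gives

$$k_ts-h_t(s)\le k_ts_t-h_t(s_t)+\tfrac12|s-s_t|-\tfrac\sigma4(s-s_t)^2\le k_ts_t-h_t(s_t)+\tfrac1{4\sigma}.$$

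Maximizing over $s$, summing over $t$ and using (5) and (6), we get $\sum_th_t^*(k_t)\le\Phi(X,\kappa)-F(u,\mu)+1/16$. Since $F(u,\mu)=2$, the equality case of (7) yields (a).

To prove (b), first suppose that $S$ contains all base items, and let $(u,\mu)$ be the maximizer in (5). Since every $s_t$ lies in $I$, identity (6) gives

$$\sum_th_t^*(k_t)\ge\sum_t\big(k_ts_t-h_t(s_t)\big)=\Phi(X,\kappa)-F(u,\mu)\ge\Phi(X,\kappa)+2,$$

and (7) gives the result.

If $|S|\ge K_0$ and $S$ misses a base item, then it contains a family item, and we exchange the two. The sum of the $y_j$ rises by at least $79P$. The quantity $X$ changes by at most two and stays in $[-2TJ,2TJ]$. Hence the term $DX^2/(2|S|)$ falls by at most $4DTJ/K_0\le48P$. The score increases and the cardinality is unchanged, so repeated exchanges lead to the previous case. $\square$

## 4 Cardinality Constraint

In this section, we prove the main lower bound. In Section 4.1, we construct nests that test many formulas at once and nests whose values we can prescribe. In Section 4.2, we link them through the cardinality constraint. For now, nests may have fewer than $n$ products.

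### 4.1 Constructing Nests

Let $n>K$, and let $m_0$ be the number of test nests that we will use. Define

$$\eta=n^{-8},\quad\Delta=\frac{\beta\gamma\eta^2}{2n},\quad K_1=K_0-\tfrac12,\quad G=K_1^\gamma,\quad\tau(k)=k^\gamma+\beta\gamma\eta^2k^{-\beta}\theta(k).$$

The function $k^\gamma$ has slope at least $\gamma/n$ on $[1,n]$, and $\tau(k)=k^\gamma+O(n^{-14})$. Therefore, $\tau$ is increasing on $\{K_0,\ldots,K\}$ and $\tau(K_0)\ge G+\Delta$.

Each test nest has a distinguished *default* product. We call a set *active* if it excludes the default product and has at least $K_0$ members.

**Lemma 3** *Given $B$ $\ell$-formulas with $BK<n$, we can construct a test nest with at most $n$ products, all with nonnegative surplus, such that:*

*(a) The default product alone has value $G$, and every inactive set has value at most $G+\Delta/(2m_0)$.*

*(b) Every active set $S$ has value at most $G|S|/K_1$.*

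*(c) If some formula is satisfiable, then some active $S$ with $|S|\le K$ has $g(S)\ge\tau(|S|)+\Delta$. Otherwise, every active $S$ with $|S|\le K$ has $g(S)\le\tau(|S|)-\Delta$.*

*Proof.* Apply Lemma 2 to each formula to obtain $B$ blocks of items. In block $b$, add $5K^2b$ to every $x_j$ and adjust $y_j$ so that $y_j+x_j^2/2$ is unchanged. By the second expression in (4), the score of a set within one block is unchanged.

A set with $K_0\le|S|\le K$ that meets two blocks has two values of $x_j$ at distance at least $3K^2$. Its score is at most $K^3-\frac94K^4\le\theta(|S|)-1$. Thus, among sets with $K_0\le|S|\le K$, the conclusion of Lemma 2(a) holds if some formula is satisfiable, and the conclusion of Lemma 2(b) holds otherwise. After the shift, $|x_j|\le6n^2$ and $|y_j|\le36n^4$.

For each item, create a product with

$$v_j=1+\eta x_j,\qquad a_j=1+\beta\eta x_j+\beta\gamma\eta^2y_j.$$

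Let $S$ consist of $k\ge1$ such products, with attribute means $\bar x$ and $\bar y$. Since $(1+\beta t)(1+t)^{-\beta}=1+\beta\gamma t^2/2+O(|t|^3)$, we obtain

$$\begin{aligned}g(S)&=k^\gamma\,\frac{1+\beta\eta\bar x+\beta\gamma\eta^2\bar y}{(1+\eta\bar x)^\beta}=k^\gamma\Big[1+\beta\gamma\eta^2\Big(\bar y+\frac{\bar x^2}2\Big)+O(n^{-18})\Big]\\&=k^\gamma+\beta\gamma\eta^2k^{-\beta}\big[E(S)+O(1/n)\big].\end{aligned}$$

Because $k^{-\beta}\ge1/n$, this proves (c).

The expansion also gives $g(S)=k^\gamma+O(n^{-11})$, so $g(S)\le G$ when $k<K_0$. When $k\ge K_0$, concavity gives

$$k^\gamma\le G+\gamma G\,\frac{k-K_1}{K_1}\le\frac{Gk}{K_1}-\frac\beta{2n},$$

which proves (b).

Finally, give the default product weight $Z=(4m_0n/\Delta)^{1/\beta}$ and surplus $GZ^\beta$. Alone, it has value $G$. Any set containing it has value at most $(GZ^\beta+2n)/Z^\beta=G+\Delta/(2m_0)$, which completes (a). $\square$

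The next lemma shows that, up to an additive constant, the best value of a nest can be any function of the number of offered products.

**Lemma 4** *Let $p\le n$, let $\vartheta(1),\ldots,\vartheta(p)\in[-\Theta,\Theta]$ and let $M\ge4\Theta n^3/(\beta\gamma)$. There is a nest of $p$ products with unit weights and nonnegative surpluses such that $\max_{|S|=k}g(S)=M+\vartheta(k)$ for $k=1,\ldots,p$.*

*Proof.* Let $A(0)=0$, $A(k)=(M+\vartheta(k))k^\beta$ and $a_k=A(k)-A(k-1)$. On $\{0,\ldots,n\}$, the first differences of $k^\beta$ are at least $\beta/n$ and the second differences are at most $-\beta\gamma/n^2$. The first and second differences of $\vartheta(k)k^\beta$ are at most $4\Theta n$ in absolute value. Hence $a_1\ge\cdots\ge a_p\ge0$. The best set of size $k$ is $\{1,\ldots,k\}$, and its value is $A(k)/k^\beta$. $\square$

### 4.2 Linking the Nests

We take $m_0$ test nests and one *balancing* nest. The balancing nest comes from Lemma 4 with

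$$p=K-K_0+1,\qquad\vartheta(k')=-\tau(K+1-k'),\qquad\Theta=2n,\qquad M=\frac{8m_0n^4}{\beta\gamma}.$$

We set $c=m_0+K$ and $v_0=M+(m_0-1)G$. The *total value* of an assortment is the sum of its values over the nests.

**Lemma 5** *If one of the formulas in the test nests is satisfiable, then some feasible assortment has total value at least $v_0+\Delta$. Otherwise, every feasible assortment has total value at most $v_0-\Delta/2$.*

*Proof.* In the first case, offer the set from Lemma 3(c), of size $k$, in one test nest. Offer the default product in each other test nest, and the best $K+1-k$ products in the balancing nest. This uses $m_0+K$ products. The total value is at least $\tau(k)+\Delta+(m_0-1)G+M-\tau(k)=v_0+\Delta$.

Now suppose that no formula is satisfiable, and consider a feasible assortment. Each test nest has value at most $2n$. So if the balancing nest is empty, then the total value is at most $2m_0n\le v_0-1$.

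Otherwise, let $k'\ge1$ be the number of products in the balancing nest. Its value is at most $M-\tau(K+1-k')\le M-G-\Delta$. Let $e$ be the number of empty test nests, and let $k_i$ be the number of products offered in test nest $i$. Feasibility gives

$$\sum_{i:\,k_i\ge1}(k_i-1)\le K-k'+e.\tag{8}$$

We consider three cases.

First, suppose that no test nest offers an active set. The total value is at most $m_0G+\Delta/2+M-G-\Delta=v_0-\Delta/2$.

Second, suppose that some set is active and $e=0$. Since $2(K_0-1)>K-1$, inequality (8) allows only one active set. Its size $k$ satisfies $k\le K+1-k'\le K$. As $\tau$ is increasing, the total value is at most

$$\tau(k)-\Delta+(m_0-1)G+\Delta/2+M-\tau(k)=v_0-\Delta/2.$$

Third, suppose that some set is active and $e\ge1$. By (8), the sum of $k_i-K_1$ over the active sets is at most $K-K_1+e$. Parts (a) and (b) of Lemma 3 bound the total value by

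$$(m_0-e)G+\frac\Delta2+G\,\frac{K-K_1+e}{K_1}+M-G=v_0+\frac\Delta2-G\Big(e-\frac{K-K_1+e}{K_1}\Big).$$

Since $K-K_1\le K_1/3$ and $K_1\ge6$, the expression in parentheses is at least $1/2$. As $G\ge1$, the total value is again at most $v_0-\Delta/2$. $\square$

It remains to choose the sizes so that the instance has the desired shape.

**Theorem 6** *Assume SETH. Fix rationals $\gamma\in(0,1)$, $\alpha_m\ge0$ and $\alpha_c\in(0,\alpha_m+1]$. Consider problem (1) under a cardinality constraint, with $m=\Theta(n^{\alpha_m})$, $c=\Theta(n^{\alpha_c})$, all dissimilarity parameters equal to $\gamma$, and $O(\log n)$-bit data. There is a constant $C$ such that, for every $\delta>0$, no algorithm finds a $(1+n^{-C})$-approximate solution in $O(W(m,n,c)^{1-\delta})$ time. When $\alpha_m=0$, the result holds with $m=2$.*

*Proof.* Let $\alpha_1=\min\{\alpha_m,\alpha_c\}$, $\alpha_2=\min\{1,\alpha_c\}$ and $\alpha=1+\alpha_1+\alpha_2$. If $\alpha\le1+\alpha_m$, then $W=\Theta(mn)$. The claim then holds because locating a single product with positive revenue takes $\Omega(mn)$ probes. So we assume that $\alpha>1+\alpha_m$, in which case $W=\Theta(n^\alpha)$.

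Take a formula with $\nu$ variables and distinct clauses of at most $q$ literals. Set

$$\ell=\Big\lceil\frac{\alpha_2(\nu+2)}\alpha\Big\rceil,\qquad n=\lceil K^{1/\alpha_2}\rceil+1,\qquad m_0=\lceil n^{\alpha_1}\rceil,\qquad B=\Big\lfloor\frac{n-1}K\Big\rfloor,$$

where $K$ comes from Lemma 2. Then $n^\alpha=2^{\nu+O(\sqrt\nu)}$. Since $\alpha\ge2\alpha_2$ and $K\ge2^\ell$,

$$m_0B\ge\frac{n^{1+\alpha_1}}{4K}\ge\frac{K^{\alpha/\alpha_2-2}}4\ge2^{\nu-2\ell}.$$

Fixing all but $2\ell$ variables in every possible way therefore gives at most $m_0B$ formulas. If $2\ell>\nu$, we add unused variables instead. The number of clauses is polynomial in $\ell$, so these are $\ell$-formulas. We distribute them over the test nests, with repetitions if needed, and form the instance of Lemma 5.

Its capacity is $\Theta(n^{\max\{\alpha_1,\alpha_2\}})$, which has the required order unless $\alpha_c>\max\{1,\alpha_m\}$. In that case, we add $m_0$ filler nests from Lemma 4, each with $p=\lceil n^{\alpha_c-\alpha_m}\rceil$ products and best values $M'+2Mk$, where $M'=8Mn^4/(\beta\gamma)$. We raise $c$ by $m_0p$ and $v_0$ by $m_0(M'+2Mp)$. Omitting any filler product loses at least $2M$, whereas the original nests together never have value above $2M$. So Lemma 5 remains valid.

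Next, we use products with unit weight and zero revenue to fill every nest to size $n$. If $\alpha_m>\alpha_1$, we also add nests of such products until $m=\Theta(n^{\alpha_m})$. All other surpluses are nonnegative, so deleting these products from a set never lowers its value. Lemma 5 again remains valid. When $\alpha_m=0$, no nests are added and $m=2$.

All positive weights and revenues lie between $1/2$ and a fixed power of $n$ that does not depend on $q$. By (2) and Lemma 5, there is a constant $C'$, independent of $q$, such that $z^*\ge1+n^{-C'}$ if the formula is satisfiable and $z^*\le1-n^{-C'}$ otherwise. Rounding to $O(\log n)$ bits preserves half of each gap. With $C=C'+1$, evaluating the revenue of a $(1+n^{-C})$-approximate solution to $O(\log n)$ bits decides satisfiability.

The construction and the evaluation take $mn\,2^{O(\sqrt\nu)}$ time. An algorithm as in the theorem would thus decide satisfiability in time

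$$\big(2^{(1+\alpha_m)\nu/\alpha}+2^{(1-\delta)\nu}\big)\,2^{O(\sqrt\nu)}$$

for every fixed $q$. Both $(1+\alpha_m)/\alpha$ and $1-\delta$ are less than one and independent of $q$, which contradicts SETH. $\square$

Subtracting a threshold from $U$ in Lemma 1 lets the same reduction decide whether some assignment violates at most that many clauses. So Theorem 6 also holds under the alternative assumption that Max-3-SAT requires $2^{(1-o(1))\nu}$ time.

## 5 Space Constraint

In this section, we show that one nest can hold about $\epsilon^{-1/2}$ separate subset sum instances at accuracy $\epsilon$. We use the following direct-OR theorem of Abboud et al. (2022). Under SETH, for all $\lambda,\delta'>0$ there is a constant $C$ for which no algorithm solves the following problem in $O(N^{1+\lambda-\delta'})$ time. We are given $N$ subset sum instances, each with at most $C\log N$ numbers and a target of size $O(N^\lambda)$, and we must decide whether at least one is solvable.

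**Theorem 7** *Assume SETH, and fix a rational $\gamma\in(0,1)$ and $\delta>0$. No algorithm finds a $(1+\epsilon)$-approximate solution to problem (1) under a space constraint in $O(n^{3-\delta}+\epsilon^{-3/2+\delta})$ time, where $\epsilon$ is part of the input. This holds even with one nest of dissimilarity parameter $\gamma$ and $O(\log n)$-bit data.*

*Proof.* We may assume that $\delta<1$. Use the direct-OR theorem with $\lambda=2$ and $\delta'=\delta/2$. Let $h=\lceil C\log N\rceil$, let $t_b$ be the target of instance $b$, and let the integer $\bar t=\Theta(N^2)$ bound all targets. Discard numbers exceeding their target, and pad each instance with zeros to $2h$ numbers. A solvable instance then has a solution with exactly $h$ numbers.

Let $Q=4h^2\bar t$, $c=hQ$ and $v_0=1$. For each number $d_j$ of instance $b$, let $s_j=1+b/N$ and create a product with

$$w_j=Q+hd_j-t_b,\qquad v_j=s_jw_j/c,\qquad r_j=1+s_j^{-\gamma}.$$

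Within one instance, any sum of the terms $hd_j-t_b$ has absolute value at most $Q/2$. So $w_j\ge c/(2h)$. Moreover, a set from instance $b$ uses exactly $c$ units of space if and only if it has $h$ members whose numbers add up to $t_b$.

Consider a nonempty feasible set $S$ with space consumption $w(S)$. Let $s$ be the random variable that equals $s_j$ with probability $w_j/w(S)$. The surpluses are $a_j=s_j^\beta w_j/c$, and the second derivative of $s^\beta$ is at most $-\beta\gamma/4$ on $[1,2]$. Therefore,

$$g(S)=\Big(\frac{w(S)}c\Big)^\gamma\,\frac{\mathbb E[s^\beta]}{(\mathbb E[s])^\beta}\le\Big(\frac{w(S)}c\Big)^\gamma\Big(1-\frac{\beta\gamma}{16}\operatorname{Var}(s)\Big).$$

If some instance is solvable, then its solution has value one, so $z^*\ge1$.

Suppose that no instance is solvable. A feasible set within one instance has $w(S)\le c-1$, and hence value at most $1-\gamma/c$. A feasible set meeting two instances has $\operatorname{Var}(s)\ge1/(2hN)^2$. Since the denominator in (2) is at most three, we get $z^*\le1-\Omega(1/(N^2\log^3N))$.

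Rounding the weights and revenues to $O(\log N)$ bits preserves a gap of this order. We can thus separate the two cases with $n=2hN$ and $1/\epsilon=O(N^2\log^3N)$. The assumed algorithm would do so in $O(N^{3-\delta/2})$ time, a contradiction. $\square$

## 6 Upper Bound on Running Time

In this section, we show that the exponent in Theorem 6 cannot be increased.

**Theorem 8** *Consider problem (1) under a cardinality constraint, with rational data of at most $L$ bits each. For $\epsilon\in(0,1)$, a randomized algorithm finds a $(1+\epsilon)$-approximate solution in $W(m,n,c)\cdot\mathrm{poly}(L,\log(mn/\epsilon))$ time.*

*Proof.* We let $\tilde O$ hide factors polynomial in $L$ and $\log(mn/\epsilon)$, and we write $\bar m=\min\{m,c\}$ and $\bar n=\min\{n,c\}$. Following Feldman and Topaloglu (2015), we fix $z$ and consider

$$f_i(k)=\max_{|S|\le k}g_i(S\,|\,z),\qquad f(z)=\max\Big\{\sum_if_i(k_i):\sum_ik_i\le c\Big\}.$$

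We compute $f(z)$ in three steps.

First, we keep only the $\bar m$ nests with the largest $f_i(1)$, which takes $\tilde O(mn)$ time. Since $V_i(S)\ge v_{ij}$ for $j\in S$, we have $g_i(S\,|\,z)\le\sum_{j\in S}v_{ij}^{\gamma_i}(r_{ij}-z)^+\le|S|f_i(1)$. If a discarded nest offers $k$ products, then at least $k$ retained nests are empty. Moving one unit of capacity to each of $k$ such nests loses nothing.

Second, we compute $f_i(0),\ldots,f_i(\bar n)$ for each retained nest, using the linearization of Gallego and Topaloglu (2014). Suppose that $S^*$ attains $f_i(k)>0$. A nonempty set $S$ with $|S|\le k$ is optimal exactly when

$$\sum_{j\in S}v_{ij}(r_{ij}-z)\ge f_i(k)\,V_i(S)^{1-\gamma_i}.$$

The right side is concave in $V_i(S)$, so it lies below its tangent at $V_i(S^*)$. Let $u$ be $z$ plus the slope of this tangent. Then every maximizer of $\sum_{j\in S}v_{ij}(r_{ij}-u)$ over $|S|\le k$ satisfies the displayed inequality. Such a maximizer is nonempty, because $S^*$ gives a positive sum.

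It therefore suffices to examine, for all $u$ and all $k'\le\bar n$, the $k'$ highest of the lines $u\mapsto v_{ij}(r_{ij}-u)$. The top $\bar n$ levels of an arrangement of $n$ lines have $O(n\bar n)$ vertices and can be constructed in $O(n\log n+n\bar n)$ operations (Everett et al. 1996). We resolve ties by symbolic perturbation. Along each level, the set changes by at most one exchange per vertex. So this step takes $\tilde O(\bar mn\bar n)$ time in total.

Third, we solve the remaining multiple choice knapsack problem in $\tilde O(\bar m\bar n^2)$ time by random grouping, as in Vaughn (2026). The argument is short in our case. The $f_i$ are nondecreasing, so some optimal budgets in $\{0,\ldots,\bar n\}$ add up to $c'=\min\{c,\bar m\bar n\}$. Place the nests in random order at the leaves of a balanced binary tree. By Hoeffding's inequality for sampling without replacement, with high probability every node with $s$ leaves receives a total budget of $sc'/\bar m\pm\tilde O(\bar n\sqrt s)$. A dynamic program restricted to these totals spends $\tilde O(s\bar n^2)$ time at that node.

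Finally, we search over $z$. For a tolerance $\zeta$, carrying out these steps to sufficient precision gives a feasible assortment $S^z$ whose objective is at least $f(z)-v_0\zeta$. By (2), $f(z^*)=v_0z^*$. Since $f$ is nonincreasing, we get $\Pi(S^z)\ge z$ whenever $z\le z^*-\zeta$.

We bisect on $[0,\max r_{ij}]$, estimating $\Pi(S^z)$ to within $\zeta$. If the estimate is at least $z-\zeta$, then we store $S^z$ and raise the lower end to $z$. Otherwise, we reduce the upper end to $z$. The upper end stays above $z^*-\zeta$, and the stored assortment, initially empty, earns at least the lower end minus $2\zeta$. Stopping at width $\zeta$ loses at most $4\zeta$. As $z^*$ is either zero or at least $2^{-O(L)}$, it is enough to take $\zeta=\epsilon\,2^{-O(L)}$. $\square$

With a separate limit $c_i\le n$ in each nest, there is no knapsack step. Furthermore, we need only level $c_i$ of the arrangement formed by the $n$ lines and $c_i$ copies of the zero line. One level has $O(n^{4/3})$ vertices (Dey 1998) and can be traced with polylogarithmic overhead (Edelsbrunner and Welzl 1986). The same bisection then runs in $\tilde O(mn^{4/3})$ time. This bound also covers $m=1$, so two nests are the fewest for which the quadratic lower bound can hold.

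## 7 Conclusions

Under SETH, we determined the exponent of the running time needed to solve the cardinality constrained problem to inverse polynomial accuracy, when the number of nests and the capacity scale as fixed powers of the nest size. For this task, the running time can be reduced to roughly $mn+n\min\{m,c\}\min\{n,c\}$, and no further by any polynomial factor.

Two questions remain open. Our hard instances under a cardinality constraint have very small optimality gaps, and we do not know the largest gap at which the bound persists. Under a space constraint, we have no algorithm matching the exponent $3/2$.
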